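# ON THE WORST-CASE GAP BETWEEN THE MIXED SPLITTING PRECONDITIONER AND ITS RELAXED VERSION

Claude

*Autonomous unpublished manuscript*

*The mixed splitting preconditioner for nonsymmetric generalized saddle point problems adds γH to the (1,1) block, whose symmetric part is H, and βI to the (2,2) block. It has been observed to be as effective as its relaxed version γ = 0. We determine how far this holds in the worst case. Fix 0 < γ ≤ 1 and let κ ≥ β‖S⁻¹‖₂, where S is the Schur complement. Suppose that ideal GMRES, in the norm induced by diag(H, βI), reaches the tolerance 1/κ in k steps with the relaxed preconditioner. For bounded k, the mixed splitting preconditioner then needs O(log κ) steps, however strong the skew-symmetric part is. For log log κ ≪ k ≪ log²κ, the logarithm of its worst-case step count, over all dimensions, is asymptotic to $\sqrt{k\log(k^{-1/2}\log\kappa)}$. For k ≫ log²κ that count is $\kappa^{1+o(1)}$. We also enclose the eigenvalues in a lemniscate determined by an annihilating polynomial of βS⁻¹, and find the exact region when the (2,2) block is zero.*

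**Keywords:** Nonsymmetric saddle point problem, mixed splitting, relaxed preconditioner, GMRES, potential theory.

**MSC2010:** 65F10, 65F08 and 31A15.

## 1. Introduction

We study the linear system

$$\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}u=b,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ has a positive definite symmetric part $H$, the matrix $B\in\mathbb R^{m\times n}$ has rank $m$, and $C=C^T$ is positive semidefinite. Discrete Oseen equations are the standard example; see [2].

Shift-splitting preconditioners for saddle point problems were developed by Cao et al. [5, 6] and Salkuyeh et al. [14]. Beik [1] embedded them in a class of mixed splittings and singled out, up to an immaterial factor $1/2$, the preconditioner

$$\mathcal P_\gamma=\begin{pmatrix}A+\gamma H&B^T\\-B&C+\beta I\end{pmatrix},\qquad \gamma,\beta>0.\tag{2}$$

Its limit $\mathcal P_0$ is the relaxed preconditioner of [14]. The splitting behind (2) gives a convergent stationary method, while the relaxed splitting does not. In the experiments of [1] this advantage cost nothing, since the restarted GMRES counts agreed with the relaxed ones on every grid [1, Remark 3.1]. This raises the following question: *if GMRES is fast with $\mathcal P_0$ on a given problem, how slow can it be with $\mathcal P_\gamma$ on the same problem?*

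GMRES for perturbed matrices was analyzed through pseudospectra by Sifuentes et al. [15] and Carr et al. [7]. In our setting the perturbation is of order $\gamma$ and may far exceed the smallest singular value, so its structure has to be used. It is also known that replacing eigenvalues by tight clusters can delay Krylov methods [4, 8, 9]. The closest result known to us is due to Musco, Musco and Sidford [11, Theorem 3]. They construct $O(\log^2\kappa)$ tiny real intervals, with condition number at most $\kappa$, on which approximating $1/x$ requires degree $\Omega(\kappa^{1/5})$.

In this paper we prove upper bounds that hold for every problem (1), with no assumption on eigenvectors or on the size of $A-A^T$, together with lower bounds that match them on the logarithmic scale. In the terms of the abstract, $k\asymp\log^2\kappa$ turns out to be the exact threshold for a polynomial loss. The leading constant in the exponent is found both for $\log\log\kappa\ll k\ll\log^2\kappa$ and for $k\gg\log^2\kappa$. The idea of spreading clusters over many scales is taken from [11]. The use of a Blaschke product built from an annihilating polynomial follows Bharali [3, Lemma 3.2].

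Section 2 contains the eigenvalue region, the comparison theorem and the proof of its upper bounds. Section 3 gives the examples that prove the lower bounds, and Section 4 concludes.

**Notations:** We put $S=C+BA^{-1}B^T$ and $T_\gamma=\mathcal P_\gamma^{-1}\mathcal A$. The parameter $\gamma\in(0,1]$ is fixed, $\kappa\ge4$, and $L=\log\kappa$. The letter $c$ denotes positive constants that depend only on $\gamma$, unless stated otherwise. On $\mathbb C^{n+m}$ we use the norm $\|u\|=\|\mathrm{diag}(H,\beta I)^{1/2}u\|_2$ and the induced matrix norm.

## 2. Main results

Congruence with $\mathrm{diag}(H,\beta I)^{-1/2}$ reduces everything to the case $H=I$, $\beta=1$, in which the norm is Euclidean. We assume this in the proofs. Put

$$J=\begin{pmatrix}0\\ I_m\end{pmatrix},\qquad \Pi=I-JJ^T,\qquad \Omega=\gamma\Pi+JJ^T.$$

Then $T_\gamma^{-1}=I+\mathcal A^{-1}\Omega$. The matrix $T_0^{-1}=I+\mathcal A^{-1}JJ^T$ is block triangular, with diagonal blocks $I$ and $I+S^{-1}$. For $\operatorname{Re}z<1$ define

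$$Z(z)=(\mathcal A-z\Pi)^{-1},\qquad W(z)=J^TZ(z)J=\big(C+B(A-zH)^{-1}B^T\big)^{-1}.$$

Since $A-zH$ has a positive definite Hermitian part, both functions are analytic, and $W(z)$ also has a positive definite Hermitian part.

We shall use von Neumann's inequality [12]: if $M+M^*$ is positive definite and $\varphi$ is analytic with $|\varphi|\le1$ in the open right half-plane, then $\|\varphi(M)\|_2\le1$.

**Lemma 2.1.** *(a) Let $w\neq0$, $z=\gamma/w$ and $\operatorname{Re}z<1$. Then $1+w$ is an eigenvalue of $T_\gamma^{-1}$ if and only if $w$ is an eigenvalue of $W(z)$. If it is not, then*

$$\big((1+w)I-T_\gamma^{-1}\big)^{-1}=\frac Iw+\frac1{w^2}\Big[Z(z)+Z(z)J\big(wI-W(z)\big)^{-1}J^TZ(z)\Big]\Omega.\tag{3}$$

*(b) If $\|S^{-1}\|\le\kappa$, then $\|T_0^{-1}\|,\|T_\gamma^{-1}\|\le2\kappa$, and $\|Z(z)\|\le4\kappa$ for $|z|\le1/2$.*

**Proof.** With $M=\mathcal A-\Omega/w=Z(z)^{-1}-JJ^T/w$, we have $(1+w)I-T_\gamma^{-1}=w\mathcal A^{-1}M$. Part (a) follows from Woodbury's formula for $M^{-1}$.

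Write $Z=Z(0)$. The inequality $\|\Pi u\|^2\le\operatorname{Re}u^*\mathcal Au$ gives $\|\Pi Zr\|^2\le\operatorname{Re}r^*Zr$ for all $r$. Hence $\|\Pi Z\Pi\|\le1$ and $\|\Pi ZJ\|\le\sqrt\kappa$. The same argument for $\mathcal A^T$ gives $\|J^TZ\Pi\|\le\sqrt\kappa$. Thus $\|Z\|$, $\|Z\Pi\|^2$ and $\|\Pi Z\|^2$ are at most $1+\kappa$. Part (b) follows, using

$$Z(z)=Z+zZ\Pi(I-z\Pi Z\Pi)^{-1}\Pi Z.\qquad\square$$

The inclusion region in [1, Proposition 2.1] does not depend on the problem. The next theorem takes into account the spectral data of the relaxed preconditioner.

**Theorem 2.1.** *Let $\mu(w)=\prod_{j=1}^d(w-a_j)$ be a real polynomial with $d\ge1$ and $\operatorname{Re}a_j>0$, and put $\Theta(w)=\prod_j(w-a_j)/(w+\bar a_j)$. If $\mu(\beta S^{-1})=0$, then every eigenvalue of $T_\gamma$ has the form $1/(1+w)$, where*

$$\operatorname{Re}w\ge0,\qquad |2w-\gamma|\,|\Theta(w)|\le\gamma.\tag{4}$$

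*If $C=0$, then also $|2w-\gamma|\ge\gamma$. The values of $w$ arising from all problems with $C=0$ and $\mu(\beta S^{-1})=0$ are dense in the set defined by these three inequalities.*

**Proof.** An eigenvector satisfies $\Omega u=w\mathcal Au$ with $w\ne0$. Therefore

$$\operatorname{Re}(1/w)\,u^*\Omega u=\operatorname{Re}u^*\mathcal Au\ge0.$$

If $C=0$, the right side equals $\|\Pi u\|^2\le u^*\Omega u/\gamma$. So $\operatorname{Re}(\gamma/w)\le1$, which means $|2w-\gamma|\ge\gamma$.

The second inequality in (4) is clear when $|2w-\gamma|\le\gamma$. Otherwise $\operatorname{Re}(\gamma/w)<1$. The function $\Theta(W(z))$ is analytic and contractive in $\operatorname{Re}z<1$, and vanishes at $0$. The map $\zeta=z/(z-2)$ takes this half-plane onto the unit disc, so the Schwarz lemma gives $\|\Theta(W(z))\|\le|\zeta|$. Taking $z=\gamma/w$ and using Lemma 2.1(a) proves (4).

For density we construct complex problems, with conjugate transposes in place of transposes. Lemma 2.1(a) holds for these too. Replacing every block $M$ by $\left(\begin{smallmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{smallmatrix}\right)$ then gives a real problem, unitarily equivalent to the direct sum of the complex one and its conjugate.

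Let $w_0$ satisfy (4) and $|2w_0-\gamma|>\gamma$. Let $\zeta_0$ correspond to $z=\gamma/w_0$, so that $|\Theta(w_0)|\le|\zeta_0|<1$. Choose a disc automorphism or unimodular constant $\psi$ with $\zeta_0\psi(\zeta_0)=\Theta(w_0)$, and regard

$$\phi=\frac{1+\zeta\psi(\zeta)}{1-\zeta\psi(\zeta)}$$

as a function of $s=1-z$. It is rational, has positive real part for $\operatorname{Re}s>0$, is imaginary on the imaginary axis, and satisfies $\phi(1)=1$. Its partial fraction (Foster) expansion is therefore

$$\phi(s)=i\tau_0+b_0s+\sum_{l\ge1}\frac{b_l}{s+i\tau_l},\qquad b_l\ge0,\quad\tau_l\in\mathbb R.$$

Let $D=\mathrm{diag}(a_j)$ and $e=(\sqrt{\operatorname{Re}a_j})_j$. Let $R$ be the upper triangular matrix with diagonal $D$ and $R+R^*=2ee^*$ (the Livšic model). For $0\le\varepsilon<1$ put

$$W_\varepsilon=(1-\varepsilon)\big[R+(\phi(s)-1)ee^*\big]+\varepsilon\big[D+(s-1)\operatorname{Re}D\big].$$

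If $\varepsilon>0$, this has the form $K_0+sH_0+Y(sI+K_1)^{-1}Y^*$, with $K_0,K_1$ skew-Hermitian and $H_0$ positive definite. It is thus the function $W(z)$ of the problem

$$A=\begin{pmatrix}H_0+K_0&Y\\-Y^*&I+K_1\end{pmatrix},\qquad B=(I\ \ 0),\qquad C=0.$$

At $s=1$ the matrix $W_\varepsilon=S^{-1}$ is triangular with diagonal $D$, so $\mu(S^{-1})=0$.

The determinant of $wI-W_0$ is affine in $\phi$. Evaluating it at $\phi=\pm1$ gives

$$\det(wI-W_0)=\frac{1+\phi}2\prod_j(w-a_j)+\frac{1-\phi}2\prod_j(w+\bar a_j).$$

With $s=1-\gamma/w$, this function vanishes at $w_0$ and grows like $w^d$ at infinity. By Hurwitz's theorem, $\det(wI-W_\varepsilon)$ has a zero tending to $w_0$ as $\varepsilon\to0$, and Lemma 2.1(a) applies.

Finally, appending a diagonal block $1+i\tau$ to $A$ and a zero column to $B$ produces $w=\gamma/(1+i\tau)$. These points are dense in the circle $|2w-\gamma|=\gamma$. □

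**Remark 2.1.** *The construction also works for a single complex factor $w-a$. It then gives real problems with $C=0$ in which $S^{-1}$ is normal with eigenvalues $a,\bar a$. Their values of $w$ approximate every point satisfying*

$$|2w-\gamma|>\gamma,\qquad |2w-\gamma|\,|w-a|\le\gamma|w+\bar a|.$$

*Fix $0\le\theta<\pi/2$ and put $r=\frac\gamma2\cos\theta$. Suppose that $|\arg(1+a)|\le\theta$ and that $|1+a|$ is at least a sufficiently large constant $R_\theta$. Then both inequalities hold on the disc $|w-a|\le r$, and $|a|\le|1+a|$.*

We turn to step counts. Let $N_\gamma$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $\|p(T_\gamma)\|\le1/\kappa$, and define $N_0$ likewise. These are the step counts of ideal GMRES [10]. They bound those of full, left preconditioned GMRES in our norm for every right-hand side. Set

$$\mathcal N(k,\kappa)=\sup\{N_\gamma:\ \beta\|S^{-1}\|_2\le\kappa,\ N_0\le k\},$$

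where the supremum is over all $\beta>0$ and all problems (1), of all dimensions.

**Theorem 2.2.** *Fix $0<\gamma\le1$ and let $k\ge2$.*

*(i) For all $\kappa\ge4$, we have $\mathcal N(k,\kappa)\le\min\{e^{ck},c\kappa\}\,L$.*

*(ii) If $\kappa\to\infty$, $k/\log L\to\infty$ and $k/L^2\to0$, then*

$$\log\mathcal N(k,\kappa)\sim\sqrt{k\Lambda},\qquad \Lambda=\log\frac L{\sqrt k}.$$

*(iii) If $\kappa\to\infty$ and $k/L^2\to\infty$, then $\mathcal N(k,\kappa)=\kappa^{1+o(1)}$.*

*The lower bounds in (ii) and (iii) also hold for ordinary GMRES with a suitable right-hand side. They are realized by problems with $H=I$, $\beta=1$ and $C=0$ on which GMRES with $\mathcal P_0$ always terminates within $k$ steps.*

For the upper bounds, fix a problem with $\|S^{-1}\|\le\kappa$ and a real polynomial $p(\lambda)=\prod_j(1-v_j\lambda)$ with at most $k$ factors, $v_j\ne0$, such that $\|p(T_0)\|\le1/\kappa$. For $\operatorname{Re}v>0$ let

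$$f(v)=p(1/v)\prod_j\Big(1+\sqrt{|v_j|/v}\Big)^{-2}=\prod_j\frac{v-v_j}{\big(\sqrt v+\sqrt{|v_j|}\big)^2}.$$

Both $f$ and the product multiplying $p(1/v)$ have modulus at most $1$. Define

$$E=\{v:\ \operatorname{Re}v\ge\tfrac12,\ |v|\le4\kappa,\ |vf(v)|\le8\}.$$

This compact set is symmetric about the real axis and has interior points. Let $\omega$ be its equilibrium measure, and put

$$G(v)=\int\log|v-\zeta|\,d\omega(\zeta)-\log\operatorname{cap}E,\qquad g=G(0)>0.$$

The function $G$ is subharmonic and nonnegative on $\mathbb C$. On the unbounded component of $\mathbb C\setminus E$, which contains $0$, it is the Green function with pole at infinity [13, Chapters 3 and 4].

**Lemma 2.2.** *We have $N_\gamma\le cL/g$.*

**Proof.** We first show that

$$\|v(vI-T_\gamma^{-1})^{-1}\|\le c\kappa^2,\qquad v\notin E.\tag{5}$$

For $|v|>4\kappa$ this follows from Lemma 2.1(b). If $|v|\le4\kappa$ and $\operatorname{Re}v<1/2$, it holds because the Hermitian part of $\Omega^{1/2}T_\gamma^{-1}\Omega^{-1/2}$ is at least $I$.

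In the remaining case $|f(v)|>8/|v|$, and hence $|v|>8$. By von Neumann's inequality, $f(I+W(z))$ is contractive for $|z|<1$. Its norm at $z=0$ is at most $1/\kappa$, because $p((I+S^{-1})^{-1})$ is a diagonal block of $p(T_0)$. Put $z=\gamma/(v-1)$ and $M=I+W(z)$. The Schwarz lemma gives

$$\|f(M)\|\le1/\kappa+2|z|\le7/|v|,$$

so $\|(f(v)I-f(M))^{-1}\|\le|v|$.

By Cauchy's estimate, $|f'|\le2$ on the half-plane $\operatorname{Re}\zeta\ge1/2$. The divided difference $\varphi(\zeta)=(f(v)-f(\zeta))/(v-\zeta)$ is thus bounded by $2$ there. Von Neumann's inequality, applied to $M-I/2$, gives $\|\varphi(M)\|\le2$. Therefore

$$\|(vI-M)^{-1}\|=\|\varphi(M)(f(v)I-f(M))^{-1}\|\le2|v|.$$

Now (3) with $w=v-1$ and Lemma 2.1(b) give (5).

We finish with a classical duality argument for Bernstein–Walsh estimates. Let $\delta_N$ be the distance from $I$ to $\operatorname{span}\{T_\gamma,\dots,T_\gamma^N\}$. As $T_\gamma$ is real, it is attained with real coefficients. There is a linear functional $\mathcal F$ of norm at most $1$ that annihilates this span and has $\mathcal F(I)=\delta_N$.

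The function $F(v)=\mathcal F\big(v(vI-T_\gamma^{-1})^{-1}\big)$ is analytic and bounded by $c\kappa^2$ off $E$, and $F(\infty)=\delta_N$. Near zero it equals $-\sum_{j>N}v^j\mathcal F(T_\gamma^j)$. The maximum principle and the symmetry of the Green function yield $\delta_N\le c\kappa^2e^{-(N+1)g}$, which proves the lemma. □

It remains to bound $g$ from below. Write $h=h(\zeta)=\log|\zeta|$ and $h_j=\log|v_j|$. Define

$$V(t)=\max_{|v|\le e^t}G(v),\qquad U_0(t)=g+\int(t-h)_+\,d\omega,$$

$$U(t)=g+\frac12\int\log\big(1+e^{2(t-h)}\big)\,d\omega,\qquad \ell_j(\zeta)=\log^+\frac{|v_j|}{2|\zeta-v_j|}.$$

Here $U_0(t)$ is the mean of $G$ on $|v|=e^t$, and $U$ is a smooth version of it. We have

$$U''(t)=\int\chi(t-h)\,d\omega,\qquad \chi(x)=\frac1{2\cosh^2x}\le2e^{-2|x|},\qquad\int_{\mathbb R}\chi=1.$$

**Lemma 2.3.** *For real $t$ and $\sigma>0$,*

$$V(t+\sigma)\le e^\sigma V(t),\qquad V(0)\le3g,\qquad V(t)\le\coth(\sigma/2)\,U_0(t+\sigma),\tag{6}$$

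$$U_0\le U\le V\le6U_0,\qquad 0<U''\le2U'\le4U,\qquad\omega(h\le t)\le2U'(t).\tag{7}$$

*Moreover,*

$$h\le3+\sum_j\big(\ell_j+ce^{-|h-h_j|/4}\big)\ \text{ on }E,\qquad\int\frac{\ell_j\,d\omega}{V(h+\log3)}\le1.\tag{8}$$

**Proof.** By the symmetry of $\omega$,

$$G(v)=g+\frac12\int\log\big|1-2v\operatorname{Re}(1/\zeta)+v^2|\zeta|^{-2}\big|\,d\omega.$$

Since $\operatorname{Re}(1/\zeta)>0$ on $E$, we get $V(t)=G(-e^t)\ge U(t)\ge U_0(t)$. The first two inequalities of (6) are Harnack's inequality in $\operatorname{Re}v<0$ and in $\operatorname{Re}v<1/2$. The third is the Poisson bound for a nonnegative subharmonic function. It follows that

$$V(t)\le eV(t-1)\le e\coth(1/2)\,U_0(t)\le6U_0(t).$$

The rest of (7) follows by comparing the integrands of $U$, $U'$ and $U''$.

On $E$ we have

$$h\le\log8+\sum_j\log\frac{(\sqrt{|\zeta|}+\sqrt{|v_j|})^2}{|\zeta-v_j|}.$$

The $j$th term is at most $\ell_j+c$ if $|h-h_j|\le1$, and at most $ce^{-|h-h_j|/2}$ otherwise. This proves the first part of (8).

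By Jensen's formula, $\int\ell_j\,d\omega$ is the mean of $G$ on $|v-v_j|=|v_j|/2$ minus $G(v_j)$. It is therefore at most $V(h_j+\log\frac32)$. On the support of $\ell_j$ we have $h_j+\log\frac32\le h+\log3$, which proves the second part. □

Put

$$L'=\log(4\kappa),\qquad y=U'/U\in(0,2],\qquad X=\int_0^{L'}y\,dt.$$

Since $U(L')\ge\frac12\log2$ and $U(0)\le3g$, we have

$$1/g\le ce^X.\tag{9}$$

The following energy inequality is the source of the sharp constant.

**Lemma 2.4.** *For $0<\delta\le2$ let $I_\delta=\{t\in[0,L']:y(t)\le\delta\}$. There are constants $c_\delta$, independent of the problem, of $k$ and of $\kappa$, such that $c_\delta\to1$ as $\delta\to0$ and*

$$\int_{I_\delta}t\,y(t)^2\,dt\le c_\delta k+9X.$$

**Proof.** We integrate the first inequality of (8) against $\rho\,d\omega$, where

$$\rho(\zeta)=\int_{I_\delta}\frac{\chi(t-h(\zeta))}{U(t)}\,dt.$$

Let $t\in I_\delta$ and $\sigma\ge0$. From $U''\le2U'$ we get $U(t+\sigma)\le(1+\delta e^{2\sigma})U(t)$. With (6) and (7), this gives $V(t+\sigma)\le m_\delta(\sigma)U(t)$, where

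$$m_\delta(\sigma)=\min\Big\{6e^\sigma,\ \inf_{\tau>0}\coth(\tau/2)\big(1+\delta e^{2(\sigma+\tau)}\big)\Big\}.$$

Consequently,

$$\rho\,V(h+\log3)\le M_\delta:=\int_{\mathbb R}\chi(x)\,m_\delta(|x|+\log3)\,dx.$$

The number $M_\delta$ is finite, and it tends to $1$ as $\delta\to0$ by dominated convergence. By (8), $\int\ell_j\rho\,d\omega\le M_\delta$.

Next, (6) and (7) give $\omega(h\le t+\sigma)\le24e^\sigma U(t)$, whence $\int e^{-3|t-h|/2}d\omega\le cU(t)$. For $t\in I_\delta$, the Cauchy–Schwarz inequality yields

$$\int e^{|t-h|/4}\chi(t-h)\,d\omega\le\big(cU''(t)U(t)\big)^{1/2}\le c\sqrt\delta\,U(t).$$

Since $e^{-|h-h_j|/4}\le e^{-|t-h_j|/4}e^{|t-h|/4}$, we obtain $\int e^{-|h-h_j|/4}\rho\,d\omega\le c\sqrt\delta$. Also $\int\rho\,d\omega=\int_{I_\delta}U''/U\le2X$. With $c_\delta=M_\delta+c\sqrt\delta$, these estimates and (8) show that

$$\int h\rho\,d\omega\le c_\delta k+6X.$$

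Now write $t=h+(t-h)$ and use $\int(t-h)\chi(t-h)\,d\omega\le\omega(h\le t)\le2U'(t)$. This gives

$$\int_{I_\delta}t\,\frac{U''}{U}\,dt\le c_\delta k+8X.$$

Finally, $U''/U=y'+y^2$, and integration by parts gives

$$\int_{I_\delta}ty'\,dt=\int_0^{L'}t\,(\min\{y,\delta\})'\,dt\ge-X.\qquad\square$$

**Proof of the upper bounds in Theorem 2.2.** We have $\frac12\log2\le V(L')\le12\kappa g$. Lemma 2.2 thus gives $N_\gamma\le c\kappa L$, which also proves the upper bound in (iii).

To complete (i), divide the first inequality of (8) by $U(h)$ and integrate over $\{h\ge6\}$, where $h-3\ge h/2$. Each $\ell_j$ contributes at most $18$, because $V(h+\log3)\le18U(h)$. Each exponential contributes at most $c$, because $\omega(l\le h\le l+1)\le cU(l)$ for every integer $l$. Hence

$$\int_{h\ge6}\frac h{U(h)}\,d\omega\le ck.$$

Put $\nu(t)=\omega(h<t)$. Since $h\ge-1$ on $E$, we have $U(t)\le6U_0(t)\le12t(g+\nu(t))$ for $t\ge1$. Therefore

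$$\log\frac{g+1}{g+\nu(6)}\le\int_{h\ge6}\frac{d\omega}{g+\nu(h)}\le ck.$$

As $\nu(6)\le4V(6)\le cg$, we obtain $1/g\le e^{ck}$. This proves (i).

In case (ii), the quantity $\Lambda'=\log(L'/\sqrt k)$ satisfies $\Lambda'\sim\Lambda\to\infty$ and $\Lambda'=o(k)$. Split $[0,L']$ into $[0,\sqrt k]$, the remaining points with $y>\delta$, and the remaining points with $y\le\delta$. Lemma 2.4, used for $I_2=[0,L']$ and for $I_\delta$, and the Cauchy–Schwarz inequality give

$$X\le2\sqrt k+\frac{c_2k+9X}{\delta\sqrt k}+\sqrt{(c_\delta k+9X)\Lambda'}.$$

For fixed $\delta$, this first shows that $X=o(k)$, and then that $X\le(\sqrt{c_\delta}+o(1))\sqrt{k\Lambda}$, uniformly over the problems. Considering $k\le L$ and $k>L$ separately, we see that $\log L=o(\sqrt{k\Lambda})$. Now apply (9) and Lemma 2.2, and let $\delta\to0$. □

The loss in Theorem 2.2 can be largely avoided by using the same solves in a nested way.

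**Proposition 2.1.** *Assume that $\beta\|S^{-1}\|_2\le\kappa$ and $N_0\le k$. Replace each solve $\mathcal P_0u=r$ by $l=\lceil ckL\rceil$ steps, started from zero, of*

$$\mathcal P_\gamma u^{(j+1)}=\mathrm{diag}(\gamma H,0)\,u^{(j)}+r.$$

*For a suitable $c$, ideal GMRES with the resulting preconditioner reaches the tolerance $1/\kappa$ within $2k$ steps. This takes $O(k^2L)$ solves with $\mathcal P_\gamma$.*

**Proof.** The new preconditioned matrix is $T'=(I-\Gamma^l)T_0$, where $\Gamma=\gamma\mathcal P_\gamma^{-1}\Pi$. The Hermitian part of $\mathcal P_\gamma$ is at least $I+\gamma\Pi$, so $\|\Gamma\|\le\gamma/\sqrt{1+\gamma}\le2^{-1/2}$. Similarly, $\|T_0\|=\|I-\mathcal P_0^{-1}JJ^T\|\le2$.

If $|v_j|\ge4\kappa$, then $\|(I-v_jT_0)^{-1}\|\le1$ by Lemma 2.1(b), so such factors may be deleted from $p$. Telescoping the remaining product gives

$$\|p(T')-p(T_0)\|\le k(17\kappa)^k2^{-l/2}\le1/\kappa.$$

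Hence $\|p(T')^2\|\le4/\kappa^2\le1/\kappa$. □

## 3. Extremal examples

This section proves the lower bounds in Theorem 2.2. Both examples use the following lemma, with $\theta$, $r$ and $R_\theta$ as in Remark 2.1.

**Lemma 3.1.** *Let $\{v_1,\dots,v_d\}$ be closed under conjugation, with $|\arg v_j|\le\theta$ and $R_\theta\le|v_j|\le\kappa$. Given weights $\omega_j>0$, put*

$$\Phi(v)=\sum_j\omega_j\log\frac{\max\{|v-v_j|,r\}}{|v_j|}.$$

*Suppose that $\varepsilon>0$ and $\Phi\ge-\varepsilon\sum_j\omega_j$ on every disc $|v-v_j|\le r$. Then there is a real problem with $H=I$, $\beta=1$, $C=0$ and $\|S^{-1}\|\le\kappa$ on which GMRES with $\mathcal P_0$ always terminates within $d+1$ steps. For some right-hand side, GMRES with $\mathcal P_\gamma$ needs more than $1/\varepsilon$ steps on this problem to reduce the residual by a factor of $3$.*

**Proof.** The function $\Phi$ is harmonic off the discs and tends to $+\infty$ at infinity. So its lower bound holds on all of $\mathbb C$.

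Let $\nu$ be the probability measure that is uniform on each circle $|\zeta-v_j|=r$, with mass proportional to $\omega_j$. Let $q(\lambda)=\prod_l(1-z_l\lambda)$ have degree at most $N=\lfloor1/\varepsilon\rfloor$. Then

$$\int\log|q(1/\zeta)|\,d\nu=\frac{\sum_l\Phi(z_l)}{\sum_j\omega_j}\ge-1.$$

By Jensen's inequality, $\int|q(1/\zeta)|^2d\nu\ge e^{-2}>1/9$.

The minimum of this integral over such $q$ depends continuously on the positive definite Gram matrix of $1,\zeta^{-1},\dots,\zeta^{-N}$. It therefore stays above $1/9$ when $\nu$ is replaced by a sufficiently close, finitely supported probability measure $\sum_l\nu_l\delta_{\zeta_l}$. By Remark 2.1, each $\zeta_l$ can be taken to be an eigenvalue of $T_\gamma^{-1}$ for a real problem whose $S^{-1}$ is normal, with eigenvalues among the $v_j-1$. Scale these problems to $H=I$, and let $u_l$ be corresponding unit eigenvectors.

For their direct sum, the unit vector $r_0=\bigoplus_l\sqrt{\nu_l}\,u_l$ satisfies $\|q(T_\gamma)r_0\|>1/3$ for all such $q$. To make the initial residual real, take two copies of the problem and use $(\operatorname{Re}r_0,\operatorname{Im}r_0)$. We have $\|S^{-1}\|\le\max_j|v_j-1|\le\kappa$. Finally, the polynomial $(v-1)\prod_j(v-v_j)$ annihilates the block triangular matrix $T_0^{-1}$. □

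**Example 3.1** *(the lower bound in (ii)).* Fix $0<\alpha<1$ and take $\theta=0$. For $1\le j\le k-1$ set

$$\eta=\Lambda/k,\qquad\xi=\alpha\sqrt\eta,\qquad h_j=\sqrt k\,e^{\eta j},\qquad v_j=e^{h_j},\qquad\omega_j=e^{\xi j}.$$

Then $\sqrt k\le h_j\le L$, and consecutive $h_j$ differ by at least $\Delta=\Lambda/\sqrt k$. Also $\eta\to0$ and $\xi/\Delta\to0$.

Let $|v-v_j|\le r$ and $h=\log|v|$. For large $\kappa$ we have $|h-h_j|\le e^{-\sqrt k}\le\Delta/2$. For $l\ne j$ we use

$$\log|1-v/v_l|\ge(h-h_l)_++\log\big(1-e^{-|h-h_l|}\big).$$

This gives

$$\frac{\Phi(v)}{\omega_j}\ge\sum_{l=1}^{j-1}e^{-\xi l}(h-h_{j-l})-h_j+\log r+2\sum_{l\ge1}e^{\xi l}\log\big(1-e^{-l\Delta/2}\big).$$

Eventually $\xi\le\Delta/4$. The function $-e^{x/2}\log(1-e^{-x})$ is decreasing and integrable on $(0,\infty)$, so the last sum is $O(1/\Delta)=o(h_j)$. Replacing $h$ by $h_j$ in the first sum changes it by at most $e^{-\sqrt k}/\xi=o(1)$. Thus, uniformly in $j$,

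$$\Phi(v)\ge\omega_jh_j\big(\Sigma_j-1-o(1)\big),\qquad\Sigma_j=\sum_{l=1}^{j-1}e^{-\xi l}\big(1-e^{-\eta l}\big).$$

Choose $M$ with $\int_0^Mxe^{-x}dx>\alpha^2$, and put $j_0=\lceil M/\xi\rceil$. The sums $\Sigma_j$ increase with $j$, and

$$\Sigma_{j_0}\to\alpha^{-2}\int_0^Mxe^{-x}dx>1.$$

For large $\kappa$, it follows that $\Phi\ge0$ on the discs with $j\ge j_0$ and $\Phi\ge-2e^ML$ on the others. The total weight is at least $e^{\xi(k-1)}$, so Lemma 3.1 gives

$$\log\mathcal N(k,\kappa)\ge\xi(k-1)-\log(2e^ML)=(\alpha-o(1))\sqrt{k\Lambda}.$$

Letting $\alpha\to1$ completes the proof of (ii).

**Example 3.2** *(the lower bound in (iii)).* Fix $0<\alpha<1$ and choose $0<\theta<\pi/2$ with $\alpha(\pi-\theta)<\pi/2$. Constants may now depend on $\alpha$ and $\theta$. Put

$$\varphi(x)=e^{\alpha x}\log\big|(1-e^{-x})(1-e^{-x+2i\theta})\big|.$$

We have $\varphi(x)\le0$ for $x>0$, and $\varphi(x)\le2(1+|x|)e^{\alpha x}$ for $x<0$. The classical formula

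$$\int_0^\infty u^{\alpha-1}\log|1+z/u|\,du=\frac{\pi\operatorname{Re}z^\alpha}{\alpha\sin\pi\alpha},\qquad|\arg z|\le\pi,$$

shows that

$$I_0:=\int_{\mathbb R}\varphi=\frac{2\pi\cos(\alpha(\pi-\theta))\cos(\alpha\theta)}{\alpha\sin\pi\alpha}>0.$$

Let $\Delta=I_0/(2L)$, and let $h_j=\sqrt L+j\Delta$, $j\ge0$, run through $[\sqrt L,L]$. Take the centres $e^{h_j\pm i\theta}$, each with weight $\Delta e^{\alpha h_j}$. There are $O(L^2)$ centres, hence fewer than $k$ for large $\kappa$. At a centre,

$$\Phi(e^{h_j\pm i\theta})=e^{\alpha h_j}\Big[\Delta\sum_{l\ne j}\varphi(h_l-h_j)+\Delta\big(\log(2r\sin\theta)-h_j\big)\Big].$$

The full Riemann sum $\Delta\sum_{l\in\mathbb Z\setminus\{0\}}\varphi(l\Delta)$ tends to $I_0$, since $\varphi$ decays exponentially and has only a logarithmic singularity. The grid points missing above $L$ contribute nonpositive terms to it. Those missing below $\sqrt L$ contribute at most $cLe^{\alpha(\sqrt L-h_j)}$. The second term in the bracket is at least $-I_0/2-o(1)$. For large $\kappa$ we conclude that $\Phi\ge-cLe^{\alpha\sqrt L}$ at all centres.

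Distinct centres $v,v'$ satisfy $|v-v'|\ge c^{-1}\Delta\max\{|v|,|v'|\}$. Moving from a centre to any point of its disc therefore changes $\Phi$ by at most $c\sum_le^{-(1-\alpha)h_l}=o(1)$. The total weight is at least $\Delta e^{\alpha(L-1)}$, so Lemma 3.1 yields

$$\mathcal N(k,\kappa)\ge\kappa^{\alpha-o(1)}.$$

Letting $\alpha\to1$ completes the proof of Theorem 2.2. □

**Remark 3.1.** *As $\kappa\to\infty$, we have $\mathcal N(k,\kappa)=\kappa^{o(1)}$ if and only if $k=o(L^2)$. Sufficiency follows from (ii) and monotonicity in $k$. Conversely, (ii) holds along arbitrary sequences. By a diagonal argument, every sufficiently small fixed $\varepsilon>0$ therefore satisfies $\log\mathcal N(\lfloor\varepsilon L^2\rfloor,\kappa)\ge\sqrt\varepsilon\,L$ for all large $\kappa$.*

## 4. Conclusions

The agreement between $\mathcal P_\gamma$ and $\mathcal P_0$ reported in [1] has a provable counterpart. For fixed $\gamma\in(0,1]$, if ideal GMRES with $\mathcal P_0$ reaches the tolerance $1/\kappa$ in a bounded number of steps, then $O(\log\kappa)$ steps suffice with $\mathcal P_\gamma$, whatever the skew-symmetric part. The worst-case count stays subpolynomial in $\kappa$ exactly as long as the relaxed count is $o(\log^2\kappa)$. Beyond that threshold it can be $\kappa^{1-o(1)}$, although a nested use of the same preconditioner needs only $O(k^2\log\kappa)$ solves.

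These results concern unrestarted GMRES in exact arithmetic, and the examples are algebraic constructions of unrestricted dimension. We have not determined the exponent when $k$ is a fixed multiple of $\log^2\kappa$, nor whether discrete Oseen problems can exhibit the gap.

## REFERENCES

[1]. *F. P. A. Beik*, "On a general class of preconditioners for nonsymmetric generalized saddle point problems", in U.P.B. Sci. Bull., Series A, **vol. 78**, no. 4, 2016.

[2]. *M. Benzi, G. H. Golub and J. Liesen*, "Numerical solution of saddle point problems", in Acta Numer., **vol. 14**, 2005, pp. 1-137.

[3]. *G. Bharali*, "Some new observations on interpolation in the spectral unit ball", in Integral Equations Operator Theory, **vol. 59**, 2007; arXiv:0704.1966.

[4]. *S. L. Campbell, I. C. F. Ipsen, C. T. Kelley and C. D. Meyer*, "GMRES and the minimal polynomial", in BIT, **vol. 36**, 1996, pp. 664-675.

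[5]. *Y. Cao, J. Du and Q. Niu*, "Shift-splitting preconditioners for saddle point problems", in J. Comput. Appl. Math., **vol. 272**, 2014, pp. 239-250.

[6]. *Y. Cao, S. Li and L. Q. Yao*, "A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems", in Appl. Math. Lett., **vol. 49**, 2015, pp. 20-27.

[7]. *A. K. Carr, E. de Sturler and M. Embree*, "Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix", arXiv:2210.12053, 2022.

[8]. *E. Carson, J. Liesen and Z. Strakoš*, "Towards understanding CG and GMRES through examples", arXiv:2211.00953, 2022.

[9]. *A. Greenbaum*, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences", in Linear Algebra Appl., **vol. 113**, 1989, pp. 7-63.

[10]. *A. Greenbaum and L. N. Trefethen*, "GMRES/CR and Arnoldi/Lanczos as matrix approximation problems", in SIAM J. Sci. Comput., **vol. 15**, 1994, pp. 359-368.

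[11]. *C. Musco, C. Musco and A. Sidford*, "Stability of the Lanczos method for matrix function approximation", in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.07788.

[12]. *J. von Neumann*, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes", in Math. Nachr., **vol. 4**, 1951, pp. 258-281.

[13]. *T. Ransford*, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[14]. *D. K. Salkuyeh, M. Masoudi and D. Hezari*, "On the generalized shift-splitting preconditioner for saddle point problems", in Appl. Math. Lett., **vol. 48**, 2015, pp. 55-61.

[15]. *J. A. Sifuentes, M. Embree and R. B. Morgan*, "GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning", in SIAM J. Matrix Anal. Appl., **vol. 34**, 2013, pp. 1066-1088.
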